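# Finding Better Conventions via Search in Two-Agent Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in cooperative partially observable games starts from a shared blueprint policy, and its usual guarantee is that it does no harm. It can still miss a large improvement that requires both partners to change their play together. We give a search procedure that provably recovers a share of such improvements. The setting is a two-agent game with $T$ turns, rewards in $[0,1]$, and a stochastic blueprint. The agents share a random seed, can run rollouts, and can list the at most $m$ trajectories in any public belief. Suppose some joint policy gains $g$ over the blueprint, and the two agents' likelihood ratios to the blueprint are at most $\Lambda_1$ and $\Lambda_2$. Then our search gains at least $g/(\Lambda_1\Lambda_2)$ in expectation, up to a polylogarithmic factor and an additive $\epsilon$. Its running time is polynomial in $m$, $T$, $1/\epsilon$, the number of actions and the length of a trajectory, although the competing policy may change every part of an exponentially large game tree. Unless NP has randomized quasi-polynomial algorithms, no such guarantee is possible for three agents, and a polynomial loss in $\Lambda_1\Lambda_2$ is unavoidable for two.

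## 1 Introduction

Two bridge partners who want a better bidding system have to adopt it together. A new signal is useless if it is ignored, and a new response is useless if the signal is never sent. A team can therefore be far from its best play even though neither member can improve anything alone.

SPARTA (Lerer et al. 2020) showed that decision-time search can greatly strengthen a cooperative team. Its agents track beliefs, share a random seed, and evaluate each action by rolling out an agreed blueprint. Lerer et al. prove that this is *sound*: it loses nothing against the blueprint beyond sampling error. However, each rollout assumes that the partner will go on following the blueprint, so a signal is never credited for a new response. They also note that repeating search and imitation need not lead to an optimal policy.

In this paper we ask whether search can also be *complete*. If a better convention exists near the blueprint, can agents find a comparable gain using only public beliefs, rollouts and a shared seed? There are two obstacles. Choosing the best joint change is NP-hard even when each agent acts once. A convention may also be spread thinly over the whole game, so that the tree needed to describe it is exponential in the horizon even when every public belief is small.

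We show that for two agents the answer is yes. Our procedure, *convention search*, runs in time polynomial in the horizon and the size of the public beliefs. Up to a small additive error, it recovers an inverse polylogarithmic fraction of the gain of every joint policy whose likelihood ratios to the blueprint are bounded by a constant (Theorem 1). The competing policy may signal in both directions and may change every turn of the game.

The main idea is a power method that runs forward in time. Each iterate depends only on the past of the previous one, so all iterates can be computed along the public history that actually occurs, without nesting searches inside rollouts. An inequality of Landau–Kolmogorov type shows that ignoring the future in this way costs only logarithmic factors.

Under a standard complexity assumption, the result cannot be extended to three agents, and the guarantee must degrade polynomially with the likelihood ratios (Theorem 2).

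The result needs a blueprint that randomizes. For a deterministic blueprint it gives only soundness. Our polynomial has high degree, and we make no empirical claims.

## 2 Related Work

Several methods make SPARTA cheaper or deeper, using learned beliefs (Hu et al. 2021), online fine-tuning (Fickinger et al. 2021) or regularized updates (Jacob et al. 2022). Sokota et al. (2024) prove that simultaneous mirror descent updates improve a fully mixed policy when the step is small enough. Those updates stop as soon as all actions have equal value.

Joint changes are the aim of Joint Policy Search (Tian, Gong, and Jiang 2020), which enumerates changes along chains of information sets and is proved never to lower the value. CAPI (Sokota et al. 2021) runs approximate policy iteration on the public-belief formulation of Nayyar, Mahajan, and Teneketzis (2013). Hu et al. (2022) search for a deviation together with the partner's response. To our knowledge, no earlier polynomial-time search has an approximation guarantee against joint changes that span the whole game.

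Optimal decentralized planning is NEXP-complete (Bernstein et al. 2002), and it is NP-hard even for explicit game trees (Chu and Halpern 2001). Liu and Zhang (2023) obtain quasi-polynomial planning in tabular models under observability and information-sharing assumptions. Sokota et al. (2022) and Chen and Gündüz (2026) hide a given message in the randomness of a policy. We use the same channel, but our problem is to decide what is worth sending.

Our techniques have several sources.

- Rounding vectors to beat a random assignment is due to Alon and Naor (2004), Charikar and Wirth (2004) and Håstad (2005); see also Nemirovski, Roos, and Terlaky (1999). These methods solve a semidefinite program for the entire instance, which here would be exponentially large.
- Price and Xun (2024) analyze a one-pass eigenvector method on adversarial streams under a spectral gap. Like them, we use a growth argument and the Rademacher–Menshov dyadic decomposition. We need no spectral gap.
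- Our normalization follows AdaGrad (Duchi, Hazan, and Singer 2011).

## 3 Background

We consider a finite game with two agents, action set $\mathcal A$ and $T$ turns. The agent who acts on each turn is fixed in advance. We write $\tau_t$ for the trajectory just before the action $a_t$, and $\tau$ for a complete trajectory. The shared reward is $R(\tau)\in[0,1]$.

The acting agent knows her action-observation history (AOH) $x_t$, which records all her earlier observations and actions. It includes the history $p_t$ of public observations. We call $e_t=(x_t,a_t)$ a *move*.

The blueprint $\pi_b$ is common knowledge. Throughout, $P$ and $\mathbb E$ refer to play under $\pi_b$, and we ignore trajectories and moves of probability zero. The value of a joint policy $\pi$ is $V_\pi$. The advantage on turn $t$ is
$$q_t=\mathbb E[R\mid\tau_t,a_t]-\mathbb E[R\mid\tau_t].$$

The game has *range* $m$ if every public history $p_t$ is consistent with at most $m$ trajectories $\tau_t$. In Hanabi, with cards drawn only when needed, these trajectories correspond to the possible pairs of hands. Thus $m$ is bounded independently of the number of turns played.

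As in multi-agent SPARTA, the agents share a seed and can perform three operations:

1. List the trajectories consistent with any public history, with their conditional probabilities.
2. Evaluate the blueprint and the observation functions.
3. Roll out the blueprint from any trajectory and action, using supplied random bits.

Each of these, and each arithmetic operation or square root, counts as one step. Trajectories are encoded in at most $J$ bits.

For a joint policy $\pi$, consider the product of agent $i$'s own action probabilities along a trajectory prefix. Her *likelihood ratio bound* $\Lambda_i(\pi)$ is the least $\Lambda\ge1$ such that this product under $\pi$ is always at most $\Lambda$ times the product under $\pi_b$.

For a scalar or vector function $F$ of one agent's moves, define the martingale
$$U_t[F]=\sum_{t'\le t}\big(F(e_{t'})-\mathbb E[F(e_{t'})\mid x_{t'}]\big),$$
where the sum is over that agent's turns. If she acts on turn $t$ and $Y$ is a function of $\tau_t$, conditioning on $\tau_t$ gives
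$$\mathbb E\big[R\,Y\,(U_t[F]-U_{t-1}[F])\big]=\mathbb E[q_t\,Y\,F(e_t)].\tag{1}$$

We write $|\cdot|$ for the Euclidean norm of all entries of an array, and $\log$ for the base-two logarithm.

## 4 Method

Fix $\epsilon\in(0,1/2)$ and set
$$\mathcal L=\log\frac{mT|\mathcal A|}{\epsilon},\quad M=\Big\lceil\frac{8mT|\mathcal A|}{\epsilon}\Big\rceil,\quad \eta=\frac1M,\quad n=M^6,\quad k=\lceil31\log M\rceil.$$
A shared coin makes one agent the *sender* and the other the *receiver*.

### 4.1 Signals and Responses

Let $\hat q_t\in[-1,1]$ be a rollout estimate of $q_t$. It always uses the same block of the seed, so it is a fixed function of $(\tau_t,a_t)$. For a function $F$ of sender moves and a receiver move $e$ on turn $t$, define
$$\alpha(e)=\mathbb E[\hat q_t\mid e_t=e],\qquad \Psi F(e)=\mathbb E\big[\hat q_t\,U_{t-1}[F]\mid e_t=e\big].$$
Both are sums over at most $m$ trajectories. The first is the advantage that ordinary search computes. The second measures the new opportunity that the receiver gets when the sender tilts her play by $F$.

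For a sender move $e$ with indicator function $1_e$, let $\psi_e(\tau)$ be the vector of values $\Psi1_e(e_t)$ over the receiver's turns in $\tau$. Then $|\psi_e|\le\sqrt T$. Moreover, $\psi_e(\tau)=0$ unless $\tau$ passes through the public history of $e$.

### 4.2 A Power Method That Runs Forward in Time

We want a small signal $F$ with a large response $\Psi F$. The power method for $\Psi^*\Psi$ would need each iterate at all future public histories. We keep only the triangular part of this matrix that looks at the past. We also split turns into small pieces, which makes the diagonal negligible.

Give turn $t$ the *slots* $(t-1)n+1,\dots,tn$, and let $S=Tn$. A sender move $e$ with public history $p$ is *rare* if $P(e\mid p)<M^{-3}$. A *cell* is a pair $c=(e,s)$, where $e$ is a sender move that is not rare and $s$ is a slot of its turn.

Write $c'\prec c$ if $c'$ has an earlier slot than $c$ and its public history is a prefix of, or equal to, that of $c$. Index each cell by its slot and by the rank of its move among the moves at its public history. This index $\iota(c)$ takes at most $D=Sm|\mathcal A|$ values, and the predecessors of any one cell have distinct indices.

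Let $2^{\ell-1}$ be the least power of two that is at least $S$. The letter $I$ ranges over the dyadic subintervals of $[1,2^{\ell-1}]$, so each slot lies in $\ell$ of them. For a function $f$ on cells and a set $Z$ of slots, put
$$z_Z[f](\tau)=\frac1n\sum_{\text{cells }(e,s):\ s\in Z}f(e,s)\,\psi_e(\tau).$$
For vector-valued $f$ this is applied to each coordinate.

The search assigns to each cell a list $w(c)=(w^0(c),\dots,w^k(c))$ of vectors in $\mathbb R^D$. We abbreviate $z_Z=z_Z[w]$. The response accumulated through slot $s$ is measured by
$$\rho_s(\tau)^2=\eta^2+\max_{0\le s'\le s}\sum_I\big|z_{I\cap[1,s']}(\tau)\big|^2.\tag{2}$$

Slots are processed in order. Let $c=(e,s)$ have public history $p$. For every $c'=(e',s')\prec c$, use rollouts from $p$ to form an estimate $\hat N(c,c')$ of
$$N(c,c')=\frac1{nP(e\mid p)}\,\mathbb E\left[\frac{\langle\psi_e,\psi_{e'}\rangle}{\rho_{s-1}}\;\middle|\;p\right].\tag{3}$$
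All other entries of $N$ and $\hat N$ are zero. Next form $y(c)=(y^0(c),\dots,y^k(c))$ by
$$y^0(c)=M^{-2}\,\mathbf b_{\iota(c)},\qquad y^{j+1}(c)=\sum_{c'\prec c}\hat N(c,c')\,w^j(c'),\tag{4}$$
where $\mathbf b_1,\dots,\mathbf b_D$ is the standard basis. Finally set
$$\lambda(c)^2=\eta^2+\frac1n\sum_{c''}|y(c'')|^2,\qquad w(c)=\frac{y(c)}{\lambda(c)}.\tag{5}$$
Here $c''$ ranges over the cells with slot at most $s$ whose move is either $e$ or an earlier move recorded in the AOH of $e$.

These formulas use $w$ only at predecessors of $c$. In particular, a rollout never has to compute the sender's future vectors.

### 4.3 From Vectors to Actions

For a sender move $e$, let $F(e)=(F_I(e))_I$, where
$$F_I(e)=\frac1n\sum_{s\in I}w(e,s)$$
and $w(e,s)=0$ if $(e,s)$ is not a cell.

For a receiver move $e$ on turn $t$, let $H(e)$ have a scalar component $H_0(e)=\alpha(e)$ and the components
$$H_I(e)=\begin{cases}\Psi F_I(e)&\text{if }I\subseteq[1,(t-1)n],\\0&\text{otherwise.}\end{cases}$$
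Normalize it by
$$\nu(e)^2=\eta^2+\sum_{e'}|H(e')|^2,\qquad G(e)=\frac{H(e)}{\nu(e)},\tag{6}$$
where $e'$ ranges over $e$ and the receiver's earlier moves.

The seed supplies an array $\xi=(\xi_I)_I$ of independent uniform signs, with the same shape as $F(e)$. Let $\theta=C_1\sqrt{\mathcal L}$ and $B=C_2\mathcal L^{5/2}$, for absolute constants chosen in the proof. The *score* of a move is
$$\phi(e)=\begin{cases}\sum_I\langle\xi_I,F_I(e)\rangle&\text{for the sender,}\\[2pt] G_0(e)/B+\sum_I\langle\xi_I,G_I(e)\rangle&\text{for the receiver.}\end{cases}$$
Clip the score to absolute value $\theta|F(e)|$ or $\theta|G(e)|$, respectively, and divide by $B$. Call the result $\tilde\phi(e)$.

Each agent keeps a number $u$, initially zero. If $|u|>1/4$ she follows the blueprint. Otherwise, at AOH $x$ she plays $a$ with probability
$$\pi_b(a\mid x)\,\frac{1+u+\Delta(a)}{1+u},\qquad \Delta(a)=\tilde\phi(x,a)-\sum_{a'}\pi_b(a'\mid x)\,\tilde\phi(x,a'),\tag{7}$$
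and then adds $\Delta(a)$ to $u$. We call the resulting joint policy $\pi_s$. Its value $V_{\pi_s}$ is averaged over the seed.

### 4.4 Soundness and Completeness Bound for Search

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a two-agent game with $T$ turns, rewards in $[0,1]$, blueprint $\pi_b$ and range $m$, accessed as in Section 3. For $\epsilon\in(0,1/2)$, convention search takes $\mathrm{poly}(m,T,|\mathcal A|,J,1/\epsilon)$ steps per turn. For every joint policy $\pi$ with finite likelihood ratio bounds and $V_\pi\ge V_{\pi_b}$,*
$$V_{\pi_s}-V_{\pi_b}\ \ge\ \frac{V_\pi-V_{\pi_b}}{C\,\Lambda_1(\pi)\Lambda_2(\pi)\,\log^8(mT|\mathcal A|/\epsilon)}-\epsilon.\tag{8}$$
*For every seed, each agent's own likelihood ratio to the blueprint stays in $[1/2,3/2]$.*

Taking $\pi=\pi_b$ gives soundness. The procedure is not told $\Lambda_1$ or $\Lambda_2$, so it competes with all ratios at once. Appendix B contains the proof.

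## 5 Results

**A convention spread over the whole game.** Agent 1 is privately dealt a uniform turn $r\in\{1,\dots,T-1\}$ and a uniform sign $v$. She announces a sign on each of the first $T-1$ turns. On turn $r$ she may choose it. On every other turn, chance privately gives her a fresh sign that she must announce. On turn $T$, agent 2 wins by guessing $va_r$. The range is at most $4T$.

The uniform blueprint has value $1/2$, and every action has value $1/2$ at every AOH. SPARTA with a positive deviation threshold and accurate rollouts therefore returns the blueprint, however often it is repeated. Changing agent 1's play on $d$ prespecified turns gains at most $d/(2T-2)$, whatever agent 2 does.

The convention "announce $v$ on turn $r$, and guess $+1$" has value $1$ and $\Lambda_1=\Lambda_2=2$. By Theorem 1 with $\epsilon=1/T$, convention search gains $\Omega(1/\log^8T)$ for large $T$.

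**Policies close in KL divergence.** Regularized search usually measures distance from the blueprint by KL divergence. Theorem 1 covers such policies too, with a larger loss.

**Corollary 1.** *In the setting of Theorem 1, suppose $\pi$ gains $g>0$ over the blueprint and its trajectory distribution has KL divergence at most $\kappa$ nats from $P$. Then*
$$V_{\pi_s}-V_{\pi_b}\ge \frac{g\,e^{-8(\kappa+1)/g}}{2C\mathcal L^8}-\epsilon.$$

**Limits.** Two features of Theorem 1 cannot be removed.

**Theorem 2.** *Assume that NP has no bounded-error randomized algorithms running in quasi-polynomial time. The following hold even for explicitly given games with public actions and uniform blueprints, and with any fixed power of the logarithm in (8).*

*(a) No polynomial-time search satisfies the three-agent version of (8), with $\Lambda_1\Lambda_2\Lambda_3$ in the denominator.*

*(b) There is $\gamma>0$ such that no polynomial-time search for two agents satisfies (8) with $(\Lambda_1\Lambda_2)^\gamma$ in place of $\Lambda_1\Lambda_2$.*

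Both results are proved in Appendix C.

## 6 Conclusions

Public beliefs, rollouts and a shared seed are enough for two agents to improve a stochastic blueprint jointly. In time polynomial in the range and the horizon, they can recover an inverse polylogarithmic share of the best gain available within a constant likelihood ratio, up to a small additive error.

We do not know whether the logarithmic loss can be replaced by a constant, or what the best exponent of $\Lambda_1\Lambda_2$ is. It would also be useful to learn whether the forward power method works in practice with a few layers and learned vectors.

## Appendix A: Search Algorithm Listing

```
Independent parts of the shared seed:
    the sender coin; one block for q-hat; one block per slot; the signs xi

ConventionSearch(agent i):
    u <- 0
    for t = 1, ..., T:
        observe the public history p_t
        if the sender acts on turn t:
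            for each slot s of turn t, in order:
                sample completions of p_t under the blueprint, using block s
                for each cell c at p_t with slot s:
                    estimate N(c, c') for all predecessors c', by (3)
                    compute y(c), lambda(c), w(c), by (4) and (5)
        if agent i acts on turn t:
            compute F or G for each move at her AOH
            if |u| <= 1/4: sample an action by (7) and update u
            else:          sample an action from the blueprint
```

## Appendix B: Proof of Main Theorem

We compare both sides of (8) with one quantity, the receiver's expected final normalizer $\mathbb E\nu^*$. Lemma 5 shows that no competitor gains much more than this on the receiver's turns. Lemma 6 shows that the search gains nearly this much.

Once the seed is fixed, (2)–(6) define their quantities throughout the game tree, although the agents evaluate them along one public history. Until the last step, we take agent 1 to be the sender. All constants in $O(\cdot)$ are absolute.

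### Preliminary bounds

We have $mT|\mathcal A|\le M/16$, $D\le M^7/16$ and $\ell\le7\log M\le M^2$. Also $\log M=O(\mathcal L)$.

Each sample in (3), including its prefactor, has absolute value at most $TM^3/(n\eta)\le1$. By (5), $|w(c)|\le\sqrt n$. Hence $|y(c)|\le M^{-2}+D\sqrt n\le M^{10}$, and
$$\eta\le\lambda(c)\le M^{11}.$$

Next, $|z_{\{s\}}|\le m|\mathcal A|\sqrt{T/n}\le M^{-2}$. The triangle inequality in (2) gives
$$\rho_{s-1}\le\rho_s\le\rho_{s-1}+\sqrt\ell\,M^{-2}\le\rho_{s-1}+\eta\le2\rho_{s-1}.\tag{9}$$

For any numbers $0<r_0\le\dots\le r_h$,
$$\sum_j\frac{r_j^2-r_{j-1}^2}{r_j}\ge r_h-r_0,\qquad\sum_j\frac{r_j^2-r_{j-1}^2}{r_j^2}\le2\ln\frac{r_h}{r_0}.\tag{10}$$

Let $\lambda^*(\tau)$ and $\nu^*(\tau)$ be the last values of $\lambda$ and $\nu$ on the moves of $\tau$, or $\eta$ if there are none. Cauchy–Schwarz gives
$$|F(e)|^2\le\frac\ell n\sum_s|w(e,s)|^2\le\ell n.$$
It follows that $\lambda^*$, $\rho_S$ and $\nu^*$ all lie in $[\eta,M^{O(1)}]$. Applying the second part of (10) to (5) and (6), on every trajectory we have
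$$\sum_{\text{sender turns}}|F(e_t)|^2=O(\mathcal L^2),\qquad\sum_{\text{receiver turns}}|G(e_t)|^2=O(\mathcal L).\tag{11}$$

### Sampling error and running time

Let $\delta=M^{-10}$, and use $O(\delta^{-2}(J+\log M))$ rollouts for each estimate. The whole game has at most $2^JM^{O(1)}$ quantities to estimate. Given the block for $\hat q$ and the blocks of earlier slots, the samples for any one entry of (3) are independent and unbiased.

Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$,
$$|\hat q_t-q_t|\le\delta\quad\text{and}\quad|\hat N(c,c')-N(c,c')|\le\delta\quad\text{everywhere.}\tag{12}$$
In Lemmas 2–6 we fix seed blocks for which (12) holds. The signs $\xi$ remain independent and uniform.

A public history carries at most $D$ cells. Evaluating $\psi_e$ and $\rho_{s-1}$ on a rollout requires only the stored vectors, the at most $T$ ranges along that rollout, and $\hat q$ on those ranges. All arrays have size $M^{O(1)}$. This proves the bound on running time.

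### The normalizers control every signal

The first lemma is an inequality of Landau–Kolmogorov type.

**Lemma 1.** *Let $K$ be an operator on a finite-dimensional real inner product space, and let $k\ge2$. If $\langle f,Kf\rangle\ge-\frac12\|f\|^2$ for all $f$, and $\|K^k\|\le2^k$, then $\|K\|\le10k^2$.*

*Proof.* Differentiating $\|e^{-rK}f\|^2$ shows that $\|e^{-rK}\|\le\sqrt e$ for $r\in[0,1]$. Take unit vectors $f,g$, and let $Q$ be the Taylor polynomial of degree $k-1$ at zero of $r\mapsto\langle g,e^{-rK}f\rangle$. On $[0,1]$ the remainder is at most $2^k\sqrt e/k!\le2\sqrt e$, so $|Q|\le3\sqrt e<5$.

Markov's inequality for polynomials states that $\max_{[0,1]}|Q'|\le2(\deg Q)^2\max_{[0,1]}|Q|$. Thus $|\langle g,Kf\rangle|=|Q'(0)|\le10k^2$. ∎

Give the cell $c=(e,s)$ mass $\mu(c)=P(e)/n$. For functions on cells, define
$$\langle f,g\rangle_\mu=\sum_c\mu(c)f(c)g(c),\qquad\langle f,g\rangle_\lambda=\sum_c\mu(c)\lambda(c)f(c)g(c),$$
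summing over coordinates for vector functions. If $p(c)$ is the public history of $c$, then $P(p(c))\le nM^3\mu(c)$, because the move of $c$ is not rare.

The support property of $\psi_e$ turns (3) into
$$\langle g,Nf\rangle_\mu=\mathbb E\sum_{s=1}^S\frac{\langle z_{\{s\}}[g],\,z_{[1,s-1]}[f]\rangle}{\rho_{s-1}}.\tag{13}$$

We will use summation by parts twice. Put $\omega_s=1/\rho_{s-1}$ for $s\le S$ and $\omega_{S+1}=0$. If $Y_0=0$, then
$$\sum_{s=1}^S\omega_s(Y_s-Y_{s-1})=\sum_{s=1}^S(\omega_s-\omega_{s+1})Y_s,\tag{14}$$
and every coefficient on the right is nonnegative.

**Lemma 2.** *For every scalar function $f$ on cells,*
$$\mathbb E\,\frac{|z_{[1,S]}[f]|^2}{\rho_S}\le21k^2\|f\|_\lambda^2.$$

*Proof.* We apply Lemma 1 to the matrix $K(c,c')=\hat N(c,c')/\lambda(c)$, in the inner product $\langle\cdot,\cdot\rangle_\lambda$.

*Step 1: matrices that look only at the past.* Suppose $X(c,c')$ vanishes unless $c'\prec c$, and its entries are at most $\beta$ in absolute value. Each row has at most $D$ nonzero entries. Also
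$$\sum_{c\succ c'}\mu(c)\le T\,P(p(c'))\le DM^3\mu(c').$$
By Cauchy–Schwarz,
$$\|Xf\|_\mu^2\le\beta^2D\sum_{c'}f(c')^2\sum_{c\succ c'}\mu(c)\le\beta^2D^2M^3\|f\|_\mu^2.\tag{15}$$
In particular, (12) gives
$$\|\hat N-N\|_\mu\le\eta/4.\tag{16}$$

*Step 2: the $k$th power is small.* Equations (4) and (5) say that $w^{j+1}=Kw^j$, so $w^k=K^kw^0$. Since $\prec$ is transitive, $K^k(c,c')$ vanishes unless $c'\prec c$. The predecessors of $c$ have distinct indices, so coordinate $\iota(c')$ of $w^k(c)$ equals
$$K^k(c,c')\,M^{-2}/\lambda(c').$$
Therefore $|K^k(c,c')|\le\sqrt n\,M^2M^{11}=M^{16}$.

By (15), $\|K^k\|_\mu\le M^{25}$. Changing to the $\lambda$-norm costs a factor of at most $(M^{11}/\eta)^{1/2}=M^6$. Thus $\|K^k\|_\lambda\le M^{31}\le2^k$.

*Step 3: the quadratic form is almost nonnegative.* Put $Y_s=|z_{[1,s]}[f]|^2$. By (13) and (14),
$$2\langle f,Nf\rangle_\mu=\mathbb E\sum_s\omega_s\big(Y_s-Y_{s-1}-|z_{\{s\}}[f]|^2\big)\ge\mathbb E\frac{Y_S}{\rho_S}-\frac1\eta\,\mathbb E\sum_s|z_{\{s\}}[f]|^2.$$
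At most $m|\mathcal A|$ cells contribute to $z_{\{s\}}[f]$ on any trajectory. Hence
$$\mathbb E\sum_s|z_{\{s\}}[f]|^2\le\frac{Tm|\mathcal A|}{n^2}\sum_cP(p(c))f(c)^2\le\frac{\eta^2}{16}\|f\|_\mu^2.$$
Using (16) and $\lambda\ge\eta$, we obtain
$$2\langle f,Kf\rangle_\lambda=2\langle f,\hat Nf\rangle_\mu\ge\mathbb E\frac{Y_S}{\rho_S}-\|f\|_\lambda^2.\tag{17}$$

Lemma 1 now gives $\|K\|_\lambda\le10k^2$. Substituting this into (17) proves the claim. ∎

### The normalizers are paid for by the response

**Lemma 3.** *We have $\mathbb E\lambda^*\le3\,\mathbb E\rho_S$. On every trajectory, $\rho_S\le2\ell\,\nu^*$.*

*Proof.* By (5) and the first part of (10), $\mathbb E\lambda^*\le\eta+\|w\|_\lambda^2$. Also $\|w^0\|_\lambda^2\le TM^{-4}/\eta\le\eta$, and
$$\|w^{j+1}\|_\lambda^2=\langle w^{j+1},\hat Nw^j\rangle_\mu.$$
Sum over $j$, and use (16) and (13). This gives
$$\|w\|_\lambda^2\le\eta+\tfrac14\|w\|_\lambda^2+\mathbb E\sum_s\omega_s(Y_s-Y_{s-1}),\tag{18}$$
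where now
$$Y_s=\sum_{j<k}\ \sum_{s'<s''\le s}\big\langle z_{\{s''\}}[w^{j+1}],\,z_{\{s'\}}[w^j]\big\rangle.$$

For each pair $s'<s''$, exactly one dyadic interval $I$ has $s'$ in its left half $I^-$ and $s''$ in its right half $I^+$. Grouping the pairs by this interval,
$$Y_s\le\sum_{I:\,|I|>1}|z_{I^+\cap[1,s]}|\,|z_{I^-\cap[1,s]}|\le\tfrac12\sum_I|z_{I\cap[1,s]}|^2\le\tfrac12(\rho_s^2-\eta^2).$$
By (14) we may replace $Y_s$ with this upper bound. By (9),
$$\sum_s\omega_s(Y_s-Y_{s-1})\le\sum_s\frac{\rho_s^2-\rho_{s-1}^2}{2\rho_{s-1}}\le\tfrac32(\rho_S-\eta).$$
So (18) gives $\|w\|_\lambda^2\le2\,\mathbb E\rho_S$. The first claim follows, since $\eta\le\rho_S$.

For the second claim, fix a slot $s$ and a receiver turn $t$, and let $s_t=\min\{s,(t-1)n\}$. Entry $t$ of $z_{I\cap[1,s]}$ equals entry $t$ of $z_{I\cap[1,s_t]}$. If $I\subseteq[1,s_t]$, this entry is $H_I(e_t)$.

At most $\ell$ other intervals meet $[1,s_t]$. For each of them, the intersection is a disjoint union of at most $\ell$ dyadic intervals, so the entry has squared norm at most $\ell|H(e_t)|^2$. Summing over $I$ and $t$ gives $\rho_S^2\le(1+\ell^2)(\nu^*)^2$. ∎

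### Bounding the competitor

**Lemma 4.** *Let $L_t$ be a martingale with values in $[0,\Lambda]$, and let $W=\sum_t(L_t-L_{t-1})^2$. For any random variable $X\in[\eta,M^{O(1)}]$,*
$$\mathbb E[XW]=O(\mathcal L)\,\Lambda^2\,\mathbb EX.$$

*Proof.* Cut time into pieces, ending a piece when its sum of squared increments first exceeds $\Lambda^2$. Each piece contributes at most $2\Lambda^2$. After any stopping time, the expected remaining sum is a conditional variance, so it is at most $\Lambda^2/4$. Another piece is therefore completed with conditional probability at most $1/4$.

Thus $P(W>2j\Lambda^2)\le4^{-j}$ for every integer $j\ge1$, and
$$\mathbb E[XW]\le2j\Lambda^2\,\mathbb EX+3\Lambda^24^{-j}\max X.$$
Choose $j=O(\mathcal L)$ so that $4^{-j}\max X\le\eta$. ∎

Fix a competitor $\pi$, and write $\Lambda_i=\Lambda_i(\pi)$. Let $L^i_t$ be agent $i$'s likelihood ratio through turn $t$. It is a martingale under $P$ with values in $[0,\Lambda_i]$. By perfect recall, its increment on her turn is a function $d^i(e_t)$ of her move, and $L^i_t=1+U_t[d^i]$. Let $W_i$ be its sum of squared increments.

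We have $V_\pi=\mathbb E[RL^1_TL^2_T]$. Telescoping the product and applying (1) gives
$$V_\pi-V_{\pi_b}=\Gamma_1+\Gamma_2,\qquad\Gamma_i=\mathbb E\sum_{\text{turns of }i}q_t\,L^{3-i}_{t-1}\,d^i(e_t).\tag{19}$$

**Lemma 5.** $\Gamma_2\le O(\mathcal L^3)\,\Lambda_1\Lambda_2\,\mathbb E\nu^*$.

*Proof.* Replacing $q_t$ by $\hat q_t$ changes $\Gamma_2$ by at most $T\delta\Lambda_1\Lambda_2\le\eta\Lambda_1\Lambda_2$.

The expected number of rare moves is at most $Tm|\mathcal A|M^{-3}$. Setting $d^1$ to zero on rare moves inside $U_{t-1}[d^1]$ therefore changes $\Gamma_2$ by at most a further
$$2T^2m|\mathcal A|M^{-3}\Lambda_1\Lambda_2\le\eta\Lambda_1\Lambda_2.$$

Define $f(e,s)=d^1(e)$ on cells. Entry $t$ of $z_{[1,S]}[f]$ is $\Psi$ applied to this truncated $d^1$, evaluated at $e_t$. Condition each term of $\Gamma_2$ on $e_t$, and apply Cauchy–Schwarz over turns:
$$\Gamma_2\le2\eta\Lambda_1\Lambda_2+\mathbb E\big[\nu^*\sqrt{W_2}\big]+\mathbb E\big[\,|z_{[1,S]}[f]|\sqrt{W_2}\,\big].$$

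The first term is at most $2\Lambda_1\Lambda_2\,\mathbb E\nu^*$. The second is at most $(\mathbb E\nu^*\,\mathbb E[\nu^*W_2])^{1/2}$, which is $O(\sqrt{\mathcal L})\Lambda_2\,\mathbb E\nu^*$ by Lemma 4.

For the third term, note that $\|f\|_\lambda^2\le\mathbb E[\lambda^*W_1]$. By Cauchy–Schwarz and Lemmas 2 and 4, it is at most
$$\big(21k^2\,\mathbb E[\lambda^*W_1]\;\mathbb E[\rho_SW_2]\big)^{1/2}=O(\mathcal L^2)\,\Lambda_1\Lambda_2\,(\mathbb E\lambda^*\,\mathbb E\rho_S)^{1/2}.$$
Lemma 3 bounds this by $O(\mathcal L^3)\Lambda_1\Lambda_2\,\mathbb E\nu^*$. ∎

### Bounding the gain of search

**Lemma 6.** *For suitable $C_1$ and $C_2$, rule (7) defines a policy whose likelihood ratios lie in $[1/2,3/2]$. Its gain over the blueprint, averaged over $\xi$, is at least $B^{-2}\,\mathbb E\nu^*-3\eta$.*

*Proof.* By (11), each agent has $\sum_t\tilde\phi(e_t)^2\le\sigma^2$ on every trajectory, where $\sigma=O(C_1/(C_2\mathcal L))$. Take $C_2$ large enough that $\sigma\le1/8$. Then $|\Delta(a)|\le1/4$ and $|u|\le1/2$ at all times. So (7) is a probability distribution, and the agent's likelihood ratio telescopes to $1+u$.

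*Step 1: ignore clipping and stopping.* Write $\phi^1$ and $\phi^2$ for the two agents' scores. Without clipping or stopping, the joint likelihood ratio would be
$$L^\circ=\big(1+U_T[\phi^1]/B\big)\big(1+U_T[\phi^2]/B\big).$$
Averaging over the signs gives
$$\mathbb E_\xi\mathbb E[RL^\circ]-V_{\pi_b}=B^{-2}\,\mathbb E\Big[R\Big(U_T[G_0]+\sum_I\langle U_T[F_I],U_T[G_I]\rangle\Big)\Big].$$

The component $G_I$ vanishes on turn $t$ unless $I$ ends before that turn. In that case $U_T[F_I]=U_{t-1}[F_I]$. By (1), the expectation on the right equals
$$\mathbb E\sum_{\text{receiver turns}}q_t\Big(G_0(e_t)+\sum_I\langle U_{t-1}[F_I],G_I(e_t)\rangle\Big).$$
Since $|G|\le1$, replacing $q_t$ by $\hat q_t$ changes this by at most $\delta T(1+2T\sqrt{\ell n})\le\eta$. After the replacement, conditioning on $e_t$ and using (10) gives
$$\mathbb E\sum_t\langle H(e_t),G(e_t)\rangle=\mathbb E\sum_t\frac{|H(e_t)|^2}{\nu(e_t)}\ge\mathbb E\nu^*-\eta.$$
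Hence
$$\mathbb E_\xi\mathbb E[RL^\circ]-V_{\pi_b}\ge B^{-2}(\mathbb E\nu^*-2\eta).\tag{20}$$

*Step 2: clipping and stopping are rare.* Draw $\tau\sim P$ independently of $\xi$. At most $T|\mathcal A|$ moves are available at the AOHs of $\tau$. By Hoeffding's inequality, the probability that any of their scores is clipped is at most $2T|\mathcal A|e^{-(\theta-1)^2/2}$.

Now fix $\xi$, an agent and a sign. On her turns put $X_t=\pm\tilde\phi(e_t)/(2\sigma)$, so that $|X_t|\le1/2$ and $\sum_tX_t^2\le1/4$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ shows that
$$\exp\Big(\pm\frac{U_t[\tilde\phi]}{2\sigma}-\sum_{t'\le t}X_{t'}^2\Big)$$
is a supermartingale. Its maximal inequality gives
$$P\big(\max_t|U_t[\tilde\phi]|>1/4\big)\le2e^{1/4-1/(8\sigma)}.$$

Outside these events, the true joint likelihood ratio equals $L^\circ$. Both are always bounded in absolute value by $M^{O(1)}$, with an exponent that does not depend on $C_1,C_2\ge1$. Choose $C_1$ large, and then $C_2$ large, so that these events change the expected reward by at most $\eta$. Together with (20), this proves the lemma. ∎

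### Completing the proof

Write $\Gamma_i^+=\max\{\Gamma_i,0\}$. Suppose agent 2 is the receiver and (12) holds. By Lemmas 5 and 6, the gain is at least
$$\frac{\Gamma_2^+}{O(\mathcal L^8)\,\Lambda_1\Lambda_2}-3\eta.$$
When agent 1 is the receiver, the same holds with $\Gamma_1^+$.

Condition (12) fails with probability at most $\eta$, and the gain is always at least $-1$. Average over the seed. By (19), $\Gamma_1^++\Gamma_2^+\ge V_\pi-V_{\pi_b}$. Since $4\eta\le\epsilon$, this proves (8). ∎

## Appendix C: Proofs of Additional Results

### Proof of Corollary 1

Let $\Lambda=e^{4(\kappa+1)/g}$. Stop $L^i_t$ when it first exceeds $\Lambda$, or at the end of the game, and call the stopped value $L^i_*$.

Under $\pi$, the process $\ln L^i_t$ is a submartingale. The chain rule for KL divergence then gives $\mathbb E_\pi\ln L^i_*\le\kappa$. The process $1/L^i_t$ is a supermartingale, so the negative part of $\ln L^i_*$ has mean at most $1$. Thus $L^i$ exceeds $\Lambda$ with probability at most $(\kappa+1)/\ln\Lambda=g/4$ under $\pi$.

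We construct a policy $\pi'$ whose ratios are at most $\Lambda$, and are at least those of $\pi$ until the latter first exceed $\Lambda$. Proceed forward through each agent's AOHs. At an AOH, the required lower bounds for the actions are at most $\Lambda$, and their blueprint average is at most the current ratio of $\pi'$. Raise them toward $\Lambda$ until their average equals that ratio. This defines $\pi'$ at the AOH. At AOHs that the blueprint never reaches, let $\pi'$ follow the blueprint.

Every trajectory on which neither ratio of $\pi$ exceeds $\Lambda$ is at least as likely under $\pi'$ as under $\pi$. Hence $V_{\pi'}\ge V_\pi-g/2$. Apply Theorem 1 to $\pi'$. ∎

### Proof of Theorem 2(a)

Consider $n_0$ equations $v_iv_jv_l=\chi$ over signs, each in three distinct variables. Let $\beta$ be the maximum, over assignments, of the average of $\chi v_iv_jv_l$. Either $\beta=0$ or $\beta\ge1/n_0$. Håstad and Venkatesh (2004) show that approximating $\beta$ within a factor $2^{\sqrt{\log n_0}}$ is NP-hard under quasi-polynomial reductions.

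In our game, chance picks an equation and deals its variables to the three agents in random order. The agents announce signs in turn, and they win if the product is $\chi$. The uniform blueprint has value $1/2$. An optimal assignment gains $\beta/2$, with $\Lambda_i=2$ for each agent.

No policy gains more than $18\beta$. To see this, split its gain over the eight possible transcripts. Each term has the form
$$\pm\tfrac12\,\mathbb E[\chi f_1(i)f_2(j)f_3(l)],\qquad 0\le f_1,f_2,f_3\le1.$$
The expectation is a symmetric trilinear form. Its diagonal is an odd multilinear polynomial, so it is bounded by $\beta$ in absolute value when all variables lie in $[-1,1]$. By polarization, the form is bounded by $(3^3/3!)\beta$. The eight terms therefore sum to at most $18\beta$.

Run the supposed search with $\epsilon=n_0^{-2}$, and estimate its gain to within $n_0^{-2}$ by repeated play. The gain lies between $\beta/\mathrm{polylog}(n_0)-\epsilon$ and $18\beta$. This approximates $\beta$ within a polylogarithmic factor in randomized polynomial time, contradicting the assumption. ∎

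### Proof of Theorem 2(b)

We use the PCP theorem with parallel repetition (Arora et al. 1998; Raz 1998). There is $c>0$ such that a formula of size $n_0$ and an integer $r$ yield, in time $n_0^{O(r)}$, a distribution on pairs $(X,Y)$ and maps $\Pi_{XY}:\{1,\dots,7\}^r\to\{0,1\}^r$ with the following property. The maximum of
$$\Pr[\Pi_{XY}(g(X))=h(Y)]$$
over labelings $g,h$ is $1$ if the formula is satisfiable, and at most $2^{-cr}$ otherwise.

Agent 1 sees $Y$ and a uniform $v\in\{0,1\}^r$, and announces a bit $a$. Agent 2 sees $X$ and $a$, and chooses a label $g$. They win if $a=\langle v,\Pi_{XY}(g)\rangle\bmod2$. The uniform blueprint has value $1/2$. If the formula is satisfiable, some policy has value $1$ and $\Lambda_1\Lambda_2\le2\cdot7^r\le2^{4r}$.

Suppose the formula is unsatisfiable. It suffices to bound deterministic policies. Let $g_a$ be agent 2's labeling after seeing $a$. By Cauchy–Schwarz and averaging over $v$, the gain is at most
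$$\max_a\Big(\mathbb E_{Y,v}\big(\mathbb E_{X\mid Y}(-1)^{\langle v,\Pi_{XY}(g_a(X))\rangle}\big)^2\Big)^{1/2}=\max_a\Big(\mathbb E_Y\sum_{o\in\{0,1\}^r}\Pr[\Pi_{XY}(g_a(X))=o\mid Y]^2\Big)^{1/2}.$$
The inner sum is at most the largest of the probabilities. Taking $h(Y)$ to be a most likely $o$ shows that the gain is at most $2^{-cr/2}$.

Take $r=\lceil\log n_0\rceil$, $\gamma=c/16$ and $\epsilon=2^{-cr}$. On satisfiable formulas, the supposed search gains at least $2^{-cr/4}/\mathrm{polylog}(n_0)-\epsilon$. For large $n_0$ this exceeds $2\cdot2^{-cr/2}$. Estimating its gain by repeated play therefore decides satisfiability in randomized quasi-polynomial time, contradicting the assumption. ∎
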